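# Optimal Privacy Overhead for One-Shot Confidence Regions via Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandey, Sarkar, Loh and Mukherjee obtain differentially private confidence regions by perturbing one quantile of $B$ resamples of size $m$, drawn from $n$ records. Their noise is calibrated as though a changed record could occur in every resample. We show that the overhead can be reduced by the sampling fraction $m/n$, and that the resulting rate is optimal. For mean-like estimators, we prove that a small Laplace jitter shrinks the global sensitivity of every quantile of the resampling distribution by this factor. This gives exact Gaussian differential privacy with noise independent of $B$, with or without replacement. A second mechanism needs no jitter and extends the saving to estimators with small smooth sensitivity, including quantiles and degenerate U-statistics. In fixed dimension, the two mechanisms together give asymptotically exact coverage for mean-like estimators at every privacy level, even when the privacy noise dominates the sampling error.

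## 1 Introduction

Suppose that an estimator $\hat\theta_n=\theta(D)$ of a parameter $\theta_0\in\mathbb R^d$ has been computed from a dataset $D$ of $n$ i.i.d. records, and that we want a confidence region around it. Subsampling [PR94] and the $m$-out-of-$n$ bootstrap [BGZ97] supply one under weak conditions. They recompute the estimator on $B$ resamples of size $m$ and form the pivots $\tau_m\|\theta_i^*-\hat\theta_n\|$, where $\tau_m$ is the rate of convergence. The radius is $Q_{n,m}/\tau_n$, where $Q_{n,m}$ is an empirical quantile of the pivots.

We ask *how much accuracy is lost when this radius must be differentially private (DP)*. Most private resampling methods privatize every resample. Pandey, Sarkar, Loh and Mukherjee [PSLM26] instead privatize $Q_{n,m}$ once. Let $\Delta_N$ bound the global $\ell_2$-sensitivity of $\theta$ on samples of size $N$. Their main result, Theorem 4.2, obtains $\mu$-Gaussian differential privacy ($\mu$-GDP) by adding to $Q_{n,m}$ Gaussian noise of scale
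$$\sqrt2\,\tau_m(\kappa_\star\Delta_m+\Delta_n)/\mu. \tag{1}$$
Without replacement, $\kappa_\star=1$. With replacement, $\kappa_\star$ is a cap on multiplicities that grows with $B$, and the algorithm aborts if the cap is exceeded. Coverage is proved when the noise in the radius and the noise in the center are both negligible.

**How large is $m$?** Subsampling requires $m=o(n)$, and $m$ is usually a fractional power of $n$. When $\Delta_N=\ell/N$, the first term of (1) is $\kappa_\star n/m$ times the second. A given record, however, enters only about an $m/n$ fraction of the resamples. The bound (1) gains nothing from this.

### 1.1 Our contributions

We treat sampling without replacement (WOR) and with replacement (WR). Following [PSLM26], we call an estimator *mean-like* if $\Delta_N\le\ell_N/N$. We call it *S-friendly* if it has a computable smooth upper bound on its local sensitivity that is small on typical samples. For both classes, the question is the following.

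*Can the overhead of a one-shot confidence region be reduced by the factor $m/n$, with a nonasymptotic privacy guarantee and no extra resamples?*

The answer is yes.

- **Mean-like estimators (Theorem 4.3).** Our algorithm `CR-J` adds Laplace jitter of scale $\tau_m\Delta_m$ to each pivot. The term $\kappa_\star\Delta_m$ in (1) then becomes $(e-1)\frac mn\Delta_m$, in both modes, for every dataset and every $B$. The algorithm never aborts.
- **S-friendly estimators (Theorem 5.3).** Our algorithm `CR-R` obtains the same saving from a smooth sensitivity bound, and its radius step is pure DP. It uses no jitter, so it also removes the jitter bias for mean-like estimators.
- **Every privacy level (Theorem 6.1).** For mean-like estimators in fixed dimension, we remove the hypothesis that the noise is negligible. The radius is asymptotically that of an oracle that spends the entire budget on the center and knows the law of its error.
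- **A matching lower bound (Theorem 7.1).** There is an estimator with $\Delta_N=2/N$ whose resampling quantile cannot be privately approximated to within $o(\sqrt m/(n\mu))$.

### 1.2 Comparison with existing works

Let $q$ be the target quantile of the limit law. Let $\eta_n$ be the Kolmogorov distance between that law and the resampling distribution. Without privacy, $Q_{n,m}-q=O_p(\eta_n+B^{-1/2})$ when the limit law is smooth at $q$. Table 1 lists what each method adds to this bound. Dividing by $\tau_n$ gives the overhead in the radius.

| Method | Mean-like | Quantiles and degenerate U-statistics | Privacy |
|---|---|---|---|
| [PSLM26] | $\dfrac{\kappa_\star\ell}{\mu\sqrt m}$ | $\tilde O\!\left(\dfrac1{\sqrt m}\right)$ | $\mu$-GDP and $(\mu,\delta)$-GDP, respectively |
| [DG25] | $\dfrac{\ell\sqrt m}{\mu n}+\dfrac{B\ell^2m}{\mu^2n^2}$ | not covered | $\mu$-GDP in the limit $B\to\infty$ |
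| `CR-J` | $\dfrac{\ell\sqrt m}{\mu n}+\dfrac{\ell^2}{m}$ | not covered | $\mu$-GDP |
| `CR-R` | $\dfrac{\ell\sqrt m}{\mu n}$ | $\tilde O\!\left(\dfrac{\sqrt m}{n}\right)$ | $\mu$-GDP |

*Table 1. Error due to privacy, up to constants. Here $d$ is fixed, $m$ is a fractional power of $n$, $B\le n^{O(1)}$, and $\log n=o(n\mu/m)$. For mean-like estimators, $\Delta_N=\ell/N$ and $\tau_N=\sqrt N$. The notation $\tilde O$ hides logarithms and treats $\mu$ as fixed. The entry for [DG25] is read from their approximate formula for the interval.*

The gain is visible at moderate sample sizes. The largest mean-estimation experiment in [PSLM26] has $n=50{,}000$, $m=4622$ and $B=500$. At these values, with the same budget split, our Gaussian scale is smaller than (1) by a factor of about $4.5$ (WOR) or $32$ (WR).

There is a price. The guarantees of [PSLM26] survive publication of the resampling indices. Ours require the indices to stay secret, as is usual in amplification by sampling.

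## 2 Related Work

The one-shot framework and both estimator classes are from [PSLM26]. Wang, Cheng and Awan [WCA25], Dette and Graw [DG25], and Shoham et al. [SSVL25] compose over resamples. The last two gain the factor $m/n$ by amplification, but their noise per resample grows at least like $\sqrt B$. Chadha, Duchi and Kuditipudi [CDK24] aggregate little bootstraps and obtain coverage error $\tilde O(n^{-1/2})$ for statistics on which the ordinary bootstrap works. Simulating the privacy noise inside the resampling, as we do in Section 6.1, appears in that paper and in [FWS22]. Chen, Cho and Awan [CCA26] combine sampling and mechanism error analytically for smooth M-estimators.

Several of our tools are known. Jittering is related to the smoothed bootstrap [SY87], and Lalanne et al. [LGGGG22] jitter data to estimate quantiles privately in the presence of atoms. Calibrating noise to an $\infty$-Wasserstein distance is the Wasserstein mechanism of Song, Wang and Chaudhuri [SWC17]. Our bound on that distance has the algebraic form of privacy amplification by subsampling [BBG18], although it controls quantiles and not likelihood ratios.

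Our second mechanism builds on the exponential mechanism for quantiles [MT07, Smi11], widened as in [AD20]. Proving pure DP through exponential moments of a random perturbation follows Tětek [Tet22]. To our knowledge, the new ingredients are the quantile sensitivity bound of Proposition 4.2 and the locally normalized rank score of Section 5.1.

## 3 Preliminaries

### 3.1 Gaussian differential privacy

Datasets are ordered tuples, and $x\sim x'$ means that $x$ and $x'$ differ in at most one position. Norms are Euclidean, and $\Phi$ is the standard normal CDF.

A mechanism is $\mu$-GDP if every test between its outputs on neighboring datasets with type I error at most $a$ has type II error at least $G_\mu(a)=\Phi(\Phi^{-1}(1-a)-\mu)$. We use the following facts from [DRS22].

- Adding $N(0,(\Delta/\mu)^2I)$ to a statistic of sensitivity $\Delta$ is $\mu$-GDP.
- GDP is preserved by post-processing.
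- Adaptive composition of $\mu_1$-GDP and $\mu_2$-GDP mechanisms is $\sqrt{\mu_1^2+\mu_2^2}$-GDP.
- For datasets differing in $g$ positions, a $\mu$-GDP mechanism satisfies the bound $G_{g\mu}$.

Pure $(\mu/3)$-DP implies $\mu$-GDP (Lemma A.1). Throughout, $\mu^2=\mu_1^2+\mu_2^2$, where $\mu_1$ is the budget of the center and $\mu_2$ that of the radius.

### 3.2 Assumptions on resampling

Let $n\ge2$. A resample $S$ is a uniformly random $m$-tuple of indices in $[n]$. In mode WOR its entries are distinct and $m<n$. In mode WR they are independent and $m\le n$. The resamples $S_1,\dots,S_B$ are independent.

Fix $\alpha\in(0,1)$ and put $k=\lceil(1-\alpha)B\rceil$. Then $Q_{n,m}$ is the $k$th smallest of the pivots $\tau_m\|\theta(D[S_i])-\hat\theta_n\|$. Let $F_{n,m}$ be the conditional CDF of one pivot given $D$, and let $q_{n,m}(D)=F_{n,m}^{-1}(1-\alpha)$. All parameters other than $\alpha$ may depend on $n$.

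**Assumption 3.1.** We have $B\to\infty$, and there is a continuous CDF $F$ such that
$$\tau_n\|\hat\theta_n-\theta_0\|\Rightarrow F,\qquad \eta_n:=\|F_{n,m}-F\|_\infty\xrightarrow{p}0 .$$

We write $q=F^{-1}(1-\alpha)$. The assumption says that non-private resampling is consistent. In mode WOR, the second limit follows from the first when $m\to\infty$, $m/n\to0$ and $\tau_m/\tau_n\to0$ [PR94]. For WR, see [BGZ97]. The corresponding assumption in [PSLM26] is stated at the single level $\alpha$, and is verified there through these same results.

An output $(\tilde\theta_n,\tilde Q)$ has *asymptotically exact coverage* if
$$\mathbb P\big(\|\theta_0-\tilde\theta_n\|<\tilde Q/\tau_n\big)\to1-\alpha .$$

## 4 Private confidence regions for mean-like estimators

Put $\delta_m=\tau_m\Delta_m>0$. A sharper sensitivity analysis of the resampling quantile cannot improve the order of (1) in mode WOR, even with $B=\infty$.

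To see this, take $\theta(x)=\max\{\bar x,0\}$ on $\{-1,1\}$-valued data, with $\tau_m=\sqrt m$, $\alpha<1/2$, $n$ even, and $m\le n/2$ large. Move from the all-$(-1)$ dataset to a balanced one by flipping one record at a time. Throughout, $\hat\theta_n=0$ and $q_{n,m}$ is a multiple of $m^{-1/2}$. It starts at zero and ends positive, so some step changes it by at least $m^{-1/2}=\delta_m/2$.

The jump comes from atoms of the resampling distribution. We show that smoothing at the scale $\delta_m$ suffices to gain the factor $m/n$.

### 4.1 Bounding the sensitivity of jittered quantiles

Let $\xi$ have the standard Laplace density $e^{-|u|}/2$. For a jitter scale $h>0$, define
$$\Psi(p)=h\log\!\big(1+p(e^{\delta_m/h}-1)\big),\qquad 
W=\begin{cases}\Psi(m/n)&\text{(WOR)},\\ m\,\Psi(1/n)&\text{(WR)}.\end{cases}$$

**Lemma 4.1 (A rare move is a small shift).** Let $y_0,y_1,y_1'\in\mathbb R$ have pairwise distances at most $\delta_m$, and let $p\in(0,1)$. Let $Y$ equal $y_1$ with probability $p$ and $y_0$ otherwise. Define $Y'$ likewise with $y_1'$. If $\xi$ is independent of both, then
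$$\mathbb P(Y'+h\xi\le t)\le\mathbb P\big(Y+h\xi\le t+\Psi(p)\big)\qquad\text{for all }t.$$

Fix $v\ge0$, and let $H_D$ be the CDF, for fixed $D$, of the jittered pivot
$$\big\|\tau_m(\theta(D[S])-\theta(D))+vZ\big\|+h\xi. \tag{2}$$
Here $S$, $\xi$ and $Z\sim N(0,I_d)$ are independent. The term $vZ$ is used only in Section 6.1.

**Proposition 4.2 (Sensitivity of jittered quantiles).** In either mode, for all $D\sim D'$,
$$\sup_{0<u<1}\big|H_D^{-1}(u)-H_{D'}^{-1}(u)\big|\le W+\tau_m\Delta_n .$$

Multiplicities need no separate treatment. In mode WR we change the $m$ positions of the resample one at a time, and the $m$ shifts add.

### 4.2 Algorithm for mean-like estimators

We cannot afford to compute $H_D^{-1}$, but we do not need to. The $k$th smallest of $B$ independent draws from $H_D$ has the law of $H_D^{-1}(U)$, where $U\sim\mathrm{Beta}(k,B-k+1)$. The law of $U$ does not depend on the data, so Proposition 4.2 applies at every finite $B$ without loss.

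**Algorithm 1: Confidence Regions via Jitter (`CR-J`)**

*Input:* $D$, $\theta$, $\Delta_m$, $\Delta_n$, $\tau_m$, $\alpha$, $m$, $B$, mode, $\mu_1$, $\mu_2$, $h$, $v$.

1. Set $\tilde\theta_n=\hat\theta_n+\nu_nZ$, where $\nu_n=\Delta_n/\mu_1$ and $Z\sim N(0,I_d)$.
2. With fresh randomness, draw independent copies $Y_1,\dots,Y_B$ of (2).
3. Set $\tilde Q=\max\{Y_{(k)}+\sigma Z_0,0\}$, where $\sigma=(W+\tau_m\Delta_n)/\mu_2$ and $Z_0\sim N(0,1)$ is independent of the rest.
4. Return $(\tilde\theta_n,\tilde Q)$.

**Theorem 4.3 (Privacy and utility of `CR-J`).** Algorithm 1 is $\mu$-GDP for all values of its parameters. With $h=\delta_m$, in either mode,
$$\sigma\le\frac{\tau_m}{\mu_2}\Big((e-1)\frac mn\Delta_m+\Delta_n\Big). \tag{3}$$
Suppose also that $v=0$, that Assumption 3.1 holds, and that $\delta_m\to0$.

(a) If $\sigma+\tau_n\nu_n\sqrt d\to0$, the output has asymptotically exact coverage.

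(b) If $F$ has a Lipschitz derivative near $q$ and $F'(q)>0$, then
$$\tilde Q-q=O_p\big(\eta_n+B^{-1/2}+\delta_m^2+\sigma\big).$$

For bounded $\mu$ and $\mu_1=\mu_2$, the noise condition in [PSLM26, Theorem 4.2] implies both $\delta_m\to0$ and the condition in (a). The jitter bias $\delta_m^2$ is of second order and depends on neither $\mu$ nor $B$.

In mode WOR, letting $h\downarrow0$ recovers the calibration (1). In mode WR we may take $m=n$, which gives an exactly private Efron bootstrap whose noise does not grow with $B$. The proofs for this section are in Appendix B.

## 5 Private confidence regions for S-friendly estimators

Let $\mathrm{SS}$ be a $\beta$-smooth upper bound [NRS07] on the local sensitivity of $\theta$ at sample size $m$, with $\beta\le\log2$. Thus, for $x\sim x'$,
$$\|\theta(x)-\theta(x')\|\le \mathrm{SS}(x),\qquad \mathrm{SS}(x)\le2\,\mathrm{SS}(x').$$
We may take $\mathrm{SS}\equiv\Delta_m$ for a mean-like estimator, and $\mathrm{SS}\equiv\infty$ for an arbitrary one. In this section $m\le n/10$.

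### 5.1 A locally normalized rank mechanism

Consider the rank of a candidate $t$ among the pivots. Changing a record affects this rank only through resamples that contain the record and whose pivots are close to $t$. We therefore divide the rank error by a smoothed count of the pivots near $t$.

**Algorithm 2: `RankQuantile`**

*Input:* $D$, $\alpha$, $m$, $B$, mode, $\varepsilon>0$, a tolerance $\varrho>0$, and functions $y:\mathcal X^m\to[0,\infty)$ and $s:\mathcal X^m\to[0,\infty]$ such that $|y(x)-y(x')|\le s(x)\le2s(x')$ whenever $x\sim x'$.

1. Draw resamples $x_i=D[S_i]$ for $i\in[B]$. Put $\lambda=\varepsilon n/(240m)$ and $N(t)=\#\{i:y(x_i)\le t\}$.
2. Define the rank error
$$A(t)=\max\{N(t-\varrho)-k+1,\ k-N(t+\varrho),\ 0\}.$$
3. Define the local count
$$V(t)=100\lambda+\sum_{i=1}^Bw_t(x_i),\qquad w_t(x)=\max\Big\{1,\frac{|y(x)-t|}{s(x)+\varrho}\Big\}^{-2}.$$
4. Return $T\ge0$ with density proportional to $(1+t)^{-2}e^{-U(t)}$, where $U(t)=\lambda\log(1+A(t)/V(t))$.

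The function $y$ may also use an independent random seed for each resample, provided that the input condition holds for every seed. Step 4 can be done exactly by proposing from the density $(1+t)^{-2}$ and accepting with probability $e^{-U(t)}$. If $Q$ is the $k$th smallest pivot, the expected number of proposals is at most $(1+Q+\varrho)^2/\varrho$, by (8) below. No further evaluations of $y$ are needed.

**Lemma 5.1.** Algorithm 2 is $\varepsilon$-DP.

For fixed resamples, the score $U$ can have large sensitivity. The proof shows that its change has small exponential moments over the random placement of the changed record.

### 5.2 Algorithm for S-friendly estimators

**Algorithm 3: Confidence Regions via Ranks (`CR-R`)**

1. Compute $\tilde\theta_n$ by any $\mu_1$-GDP mechanism.
2. Let $\tilde Q$ be the output of Algorithm 2 with $y(x)=\tau_m\|\theta(x)-\tilde\theta_n\|$, $s=\tau_m\mathrm{SS}$ and $\varepsilon=\mu_2/3$.
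3. Return $(\tilde\theta_n,\tilde Q)$.

Here $\lambda=\mu_2n/(720m)$. The example opening Section 4 shows that any comparison with the unjittered quantile must allow for atoms. The next definition does so.

**Definition 5.2 (Resolution).** The resampling distribution has *resolution* $r_n$, possibly random, if there are constants $c_0,c_1,c_2>0$ such that, with probability tending to one,
$$c_1(|I|-r_n)\le F_{n,m}(I)\le c_2(|I|+r_n)$$
for all intervals $I\subseteq[q-c_0,q+c_0]$. Here $F_{n,m}(I)$ is the mass of $I$.

If $F$ has a positive continuous density near $q$, the resolution is automatically $O(\eta_n)$. It can be much finer, as Sections 6.2 and 7 show.

**Theorem 5.3 (Privacy and utility of `CR-R`).** Algorithm 3 is $\mu$-GDP. Suppose that $F$ is continuous, that $\eta_n$ and $b_n:=\tau_m\|\tilde\theta_n-\hat\theta_n\|$ are $o_p(1)$, and that
$$1/B\le\varrho\to0,\qquad\log(1/\varrho)=o(\lambda). \tag{4}$$

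(a) If Assumption 3.1 holds and $\tau_n\|\tilde\theta_n-\hat\theta_n\|=o_p(1)$, the output has asymptotically exact coverage. No bound on $\mathrm{SS}$ is required.

(b) Suppose that the resolution is $r_n=o_p(1)$, and that $\max_i\mathrm{SS}(D[S_i])\le\Gamma_m$ with probability tending to one. Put $\omega=\min\{1,\tau_m\Gamma_m\}/\lambda$. Then, with $Q_{n,m}$ computed from the same resamples,
$$\tilde Q-Q_{n,m}=O_p\Big(\varrho+\omega\log\big(2+\tfrac\omega\varrho\big)+b_n+r_n+\frac{\log B}B\Big).$$
In particular, if $\varrho=\omega+1/B$ satisfies (4), then
$$\tilde Q-Q_{n,m}=O_p\Big(\frac mn\cdot\frac{\min\{1,\tau_m\Gamma_m\}}{\mu_2}+b_n+r_n+\frac{\log B}B\Big). \tag{5}$$

A tolerance satisfying (4) exists whenever $B\to\infty$ and $n\mu_2/m\to\infty$: take $\varrho=1/B+1/\lambda$. Part (b) does not use independence of the records, so it also applies to deterministic sequences of datasets.

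The leading term in [PSLM26, Theorem 5.6] is $\kappa_\star\tau_m\Gamma_m/\mu$, so (5) again replaces $\kappa_\star$ by $m/n$. The last two terms of (5) do not involve $\mu$. They lie within the non-private bound $\eta_n+B^{-1/2}$ when $F$ has a positive continuous density near $q$.

For a mean-like estimator in fixed dimension, the Gaussian center gives $b_n=O_p(\tau_m\Delta_n/\mu_1)$. Then (5) has the rate of (3), with no jitter bias. The proofs for this section are in Appendix C.

## 6 Applications

### 6.1 Confidence regions at every privacy level

If $m\Delta_m=O(n\Delta_n)$ and the budgets are equal, the radius noise in (3) is smaller than the center noise by a factor of order $\tau_m/\tau_n$. The radius therefore needs only a vanishing share of the budget. Simulating the center noise inside the pivots then handles every noise level.

**Theorem 6.1.** Let $d$ be fixed, with $B\to\infty$, $m/n\to0$, $\tau_m/\tau_n\to0$ and $m\Delta_m=O(n\Delta_n)$. Suppose that $\tau_n(\hat\theta_n-\theta_0)\Rightarrow\Xi$, where $\|\Xi\|$ has a continuous CDF. Suppose also that the conditional law of $\tau_m(\theta(D[S])-\hat\theta_n)$ converges weakly in probability to that of $\Xi$.

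Then, for every sequence $\mu=\mu_n>0$, there is a $\mu$-GDP procedure that uses $B$ resamples and has asymptotically exact coverage. If the $(1-\alpha)$-quantile of $\|\Xi\|$ is unique, then also
$$\frac{\tilde Q/\tau_n}{R_n^\circ}\xrightarrow{p}1,$$
where $R_n^\circ$ is the $(1-\alpha)$-quantile of $\|\hat\theta_n+(\Delta_n/\mu)Z-\theta_0\|$ for an independent $Z\sim N(0,I_d)$.

The procedure chooses between our two mechanisms using only public parameters, and is given in Appendix D. No upper bound on $\Delta_n$ is assumed. For bounded means, [PSLM26] requires at least $\mu\sqrt m\to\infty$, whereas Theorem 6.1 allows even $\mu\ll n^{-1/2}$.

### 6.2 Population quantiles

In this subsection and the next, we use mode WOR with $m=\lceil n^\gamma\rceil$ for a fixed $\gamma\in(0,1)$. The budgets $\mu_1,\mu_2$ are fixed, $B\to\infty$, $B\le n^{O(1)}$, and $\varrho=1/B$. Thus (4) holds.

For the center we use a result of [NRS07]: adding $6\,\mathrm{SS}(D)/\varepsilon$ times a standard Cauchy variable to a real statistic is $\varepsilon$-DP if $\beta\le\varepsilon/6$. We apply it with $\varepsilon=\mu_1/3$ and a fixed small $\beta$.

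**Corollary 6.2.** Let $\theta$ be the sample $\zeta$-quantile of data in $[0,1]$, with $0<\zeta<1$ and $\tau_N=\sqrt N$. Suppose that the data have a density that is positive and continuous near $\theta_0$. Then the resolution is $O(\sqrt m\log n/n)$. With the exact smooth sensitivity, `CR-R` is $\mu$-GDP, has asymptotically exact coverage, and satisfies
$$\tilde Q-Q_{n,m}=\tilde O_p\big(\sqrt m/n+1/B\big).$$

The proof is in Appendix D.

### 6.3 Degenerate U-statistics

Let $\theta$ be the reweighted U-statistic of [CLPS24] for a bounded, first-order degenerate kernel of fixed order, with $\tau_N=N$. We use their sensitivity bound as recorded in [PSLM26, Section 6.2 and Appendix H]. For fixed $\beta$, there is a $\beta$-smooth upper bound that is $O(N^{-3/2}\log(N/\rho))$ with probability at least $1-\rho$ on an i.i.d. sample of size $N$.

Suppose that Assumption 3.1 holds and that $F$ has a positive continuous density near $q$. A union bound over the resamples gives $\tau_m\Gamma_m=\tilde O(m^{-1/2})$. Also $\|\tilde\theta_n-\hat\theta_n\|=\tilde O_p(n^{-3/2})$, so $b_n=\tilde O_p(\sqrt m/n)$. Theorem 5.3 with $r_n=O(\eta_n)$ gives asymptotically exact coverage and
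$$\tilde Q-q=O_p(\eta_n+B^{-1/2})+\tilde O_p(\sqrt m/n).$$
The privacy term in the radius is $\tilde O(\sqrt m/n^2)$, compared with $\tilde O(1/(n\sqrt m))$ in [PSLM26].

## 7 A matching lower bound

**Theorem 7.1.** Let $\mathcal X=[-1,1]$, $\theta(x)=|\bar x|$, $\Delta_N=2/N$ and $\tau_N=\sqrt N$. Fix either mode. Suppose that $m\to\infty$, $m/n\to0$, $\mu\le1$ and $\sqrt m/(n\mu)\to0$. There are datasets $D_0,D_1\in\mathcal X^n$ with the following properties.

(a) For each of them, $F_{n,m}$ converges uniformly to a half-normal CDF and has resolution $1/(n\sqrt m)$.

(b) For all large $n$, every real-valued $\mu$-GDP mechanism $M$ satisfies
$$\max_{l\in\{0,1\}}\mathbb P\Big(|M(D_l)-q_{n,m}(D_l)|\ge\frac{\sqrt m}{8n\mu}\Big)\ge\Phi(-1/2)>0.3 .$$

The proof is in Appendix E. To see that the bounds match, suppose that $\log n=o(n\mu/m)$, and take $B=n^2$, $\mu_1=\mu_2$ and the Gaussian center. By (a) and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $Q_{n,m}-q_{n,m}=O_p(1/n)$ on both datasets. Then (5) gives $\tilde Q-q_{n,m}=O_p(\sqrt m/(n\mu))$.

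The lower bound concerns the approximation of the resampling quantile over the class of mean-like estimators. It does not rule out better rates for particular estimators, and it is not a lower bound on coverage error.

## 8 Conclusion

One-shot release and amplification by sampling can be combined. For mean-like estimators, doing so lowers the overhead in the resampling quantile from $\kappa_\star\ell/(\mu\sqrt m)$ to $\ell\sqrt m/(\mu n)$, which is optimal for this class. The saving carries over to smooth sensitivity, and for mean-like estimators it permits valid regions at every privacy level.

The constants in `CR-J` are small. Those in `CR-R` are large and have not been optimized, and its utility guarantees require $n\mu_2/m\to\infty$. We have not evaluated either algorithm experimentally.

## References

- [AD20] H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
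- [BBG18] B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*, 2018.
- [BGZ97] P. Bickel, F. Götze and W. van Zwet. Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statistica Sinica*, 1997.
- [CCA26] Y.-W. Chen, Y. H. Cho and J. Awan. Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389, 2026.
- [CDK24] K. Chadha, J. Duchi and R. Kuditipudi. Resampling methods for private statistical inference. arXiv:2402.07131, 2024.
- [CLPS24] K. Chaudhuri, P.-L. Loh, S. Pandey and P. Sarkar. On differentially private U statistics. arXiv:2407.04945, 2024.
- [DG25] H. Dette and C. Graw. Gaussian differential private bootstrap by subsampling. arXiv:2505.01197, 2025.
- [DRS22] J. Dong, A. Roth and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
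- [FWS22] C. Ferrando, S. Wang and D. Sheldon. Parametric bootstrap for differentially private confidence intervals. *AISTATS*, 2022.
- [Haj60] J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.
- [LGGGG22] C. Lalanne, C. Gastaud, N. Grislain, A. Garivier and R. Gribonval. Private quantiles estimation in the presence of atoms. arXiv:2202.08969, 2022.
- [MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- [NRS07] K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007 (full version).
- [PR94] D. Politis and J. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.*, 1994.
- [PSLM26] S. Pandey, P. Sarkar, P.-L. Loh and D. Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460, 2026.
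- [Smi11] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. *STOC*, 2011.
- [SSVL25] T. Shoham, M. Shenfeld, N. Velner-Harris and K. Ligett. Differentially private nonparametric confidence intervals under minimal distributional assumptions. arXiv:2511.01303, 2025.
- [Sta89] R. Stanley. Log-concave and unimodal sequences in algebra, combinatorics, and geometry. *Ann. New York Acad. Sci.*, 1989.
- [SWC17] S. Song, Y. Wang and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. *SIGMOD*, 2017.
- [SY87] B. Silverman and G. Young. The bootstrap: to smooth or not to smooth? *Biometrika*, 1987.
- [Tet22] J. Tětek. Additive noise mechanisms for making randomized approximation algorithms differentially private. arXiv:2211.03695, 2022.
- [WCA25] Z. Wang, G. Cheng and J. Awan. Differentially private bootstrap: new privacy analysis and inference strategies. arXiv:2210.06140.

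## Appendix

Appendix A collects auxiliary results. Appendices B and C analyze `CR-J` and `CR-R`. Appendix D treats the applications, and Appendix E proves the lower bound.

## A Auxiliary results

**Lemma A.1.** Pure $(\mu/3)$-DP implies $\mu$-GDP.

*Proof.* Put $\varepsilon_0=\log(\Phi(\mu/2)/\Phi(-\mu/2))$. The trade-off function of $\varepsilon_0$-DP is the polygon through $(0,1)$, $(\Phi(-\mu/2),\Phi(-\mu/2))$ and $(1,0)$ [DRS22]. These points lie on the convex curve $G_\mu$, so the polygon lies above it. The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$. Hence $\varepsilon_0\ge-\log(2\Phi(-\mu/2))\ge\mu/\sqrt{2\pi}\ge\mu/3$. ∎

Let $H$ be a continuous CDF. Call $Y_n$ *$H$-consistent* given a $\sigma$-field $\mathcal F_n$ if
$$\sup_t|\mathbb P(Y_n\le t\mid\mathcal F_n)-H(t)|\xrightarrow{p}0.$$

**Lemma A.2.**

(i) Adding an $o_p(1)$ term preserves $H$-consistency.

(ii) Take $B\to\infty$ conditionally independent copies of an $H$-consistent variable. Their empirical CDF $\hat H$ satisfies $\|\hat H-H\|_\infty\xrightarrow{p}0$, and $H(Y_{(k)})\xrightarrow{p}1-\alpha$.

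(iii) If $T_n\Rightarrow H$ and $H(R_n)\xrightarrow{p}1-\alpha$, then $\mathbb P(T_n<R_n)\to1-\alpha$.

*Proof.* (i) Let $E_n$ be the added term and fix $a>0$. The Kolmogorov distance increases by at most $\sup_t(H(t+a)-H(t))+\mathbb P(|E_n|>a\mid\mathcal F_n)$. The second term is $o_p(1)$. The first tends to zero with $a$, since $H$ is uniformly continuous.

(ii) Use the DKW inequality and $\hat H(Y_{(k)}-)\le1-\alpha\le\hat H(Y_{(k)})$.

(iii) We have $\{H(T_n)<H(R_n)\}\subseteq\{T_n<R_n\}\subseteq\{H(T_n)\le H(R_n)\}$. Since $H(T_n)$ converges to the uniform law, Slutsky's theorem applies. ∎

**Lemma A.3 (Interval counts).** Let $Y_1,\dots,Y_N$ be i.i.d. real variables with law $P$, and let $L>0$. With probability at least $1-2N^2e^{-L}$, every interval $I$ satisfies
$$\tfrac12NP(I)-1-L\le\#\{i:Y_i\in I\}\le2NP(I)+4+L .$$

*Proof.* The preimage of an interval under a quantile function is an interval, so we may take $P$ uniform on $[0,1]$. A binomial variable $X$ with mean $a$ satisfies $\mathbb Ee^{\pm X}\le\exp(a(e^{\pm1}-1))$. Thus each of the events $X\ge2a+L$ and $X\le a/2-L$ has probability at most $e^{-L}$.

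Take a union bound over the at most $N^2$ intervals with endpoints in $N^{-1}\mathbb Z\cap[0,1]$. Rounding any other interval inward or outward changes $NP(I)$ by at most $2$. ∎

**Lemma A.4 (Unimodal local limit).** Let $L_n$ live on a lattice of span $a_n\to0$ and have a unimodal mass function $p_n$. Suppose that $L_n$ converges to a centered normal law with density $\phi$. Then $p_n(x)/a_n-\phi(x)\to0$, uniformly over lattice points in compact subsets of $\mathbb R\setminus\{0\}$.

*Proof.* The modes tend to zero. Otherwise, along a subsequence, $p_n$ would be monotone on a fixed neighborhood of zero, and so would $\phi$.

Fix $b>0$. For large $n$, the function $p_n$ is nonincreasing on $[b,\infty)$. So for $x\ge2b$, up to factors $1+o(1)$, the ratio $p_n(x)/a_n$ lies between $\mathbb P(x\le L_n\le x+b)/b$ and $\mathbb P(x-b\le L_n\le x)/b$. Let $n\to\infty$ and then $b\to0$. Negative $x$ is handled in the same way. ∎

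## B Privacy and utility for `CR-J`

### B.1 Proof of Lemma 4.1

By scaling and translating, assume that $h=1$ and $y_0=0$. Write $\delta=\delta_m$ and $w=\Psi(p)\in[0,\delta]$, and let $\Lambda$ be the Laplace CDF. We must show that
$$p\,[\Lambda(t-y_1')-\Lambda(t+w-y_1)]\le(1-p)\,[\Lambda(t+w)-\Lambda(t)]. \tag{6}$$

Put $b=\max\{0,y_1,y_1'\}\in[0,\delta]$. Then $y_1\le b$ and $y_1'\ge b-\delta$. So the left bracket is at most the Laplace mass of $I=[t-b+w,\ t-b+\delta]$. The right bracket is the mass of $J=[t,t+w]$.

Because $0\le b\le\delta$, the intervals $I$ and $J$ have a common point $z$. The Laplace density satisfies
$$\Lambda'(z)e^{-|u|}\le\Lambda'(z+u)\le\Lambda'(z)e^{|u|}.$$
Split both intervals at $z$ and integrate. On $[0,\infty)$, the function $e^u-1$ is superadditive and $1-e^{-u}$ is subadditive. Hence $I$ has mass at most $\Lambda'(z)(e^{\delta-w}-1)$, and $J$ has mass at least $\Lambda'(z)(1-e^{-w})$. Finally,
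$$(1-p)(1-e^{-w})-p(e^{\delta-w}-1)=1-e^{-w}(1-p+pe^\delta)=0,$$
which proves (6). ∎

### B.2 Proof of Proposition 4.2

Let $D$ and $D'$ differ in position $j$. Put $y(x)=\|\tau_m(\theta(x)-\theta(D))+vZ\|$. For fixed $Z$, this function has sensitivity at most $\delta_m$. We claim that
$$\mathbb P\big(y(D'[S])+h\xi\le t\big)\le H_D(t+W)\qquad\text{for all }t. \tag{7}$$

*Mode WOR.* Draw a uniform $m$-tuple $S^0$ of distinct indices from $[n]\setminus\{j\}$, and a uniform position $u\in[m]$. Independently, with probability $m/n$, overwrite position $u$ with $j$. The result has the law of $S$.

Condition on $(S^0,u,Z)$. Three resamples are then possible: $D[S^0]$, and its overwritten versions under $D$ and $D'$. They are pairwise neighbors. Lemma 4.1 applies with $p=m/n$, and averaging gives (7).

*Mode WR.* For $0\le u\le m$, let $x^{(u)}$ be the resample that reads the first $u$ indices of $S$ from $D'$ and the remaining indices from $D$. To compare $x^{(u)}$ with $x^{(u-1)}$, generate the $u$th index as follows. Draw it uniformly from $[n]\setminus\{j\}$, and then overwrite it with $j$ with probability $1/n$.

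Condition on everything except $\xi$ and the decision to overwrite. Lemma 4.1 applies with $p=1/n$, and averaging gives
$$\mathbb P\big(y(x^{(u)})+h\xi\le t\big)\le\mathbb P\big(y(x^{(u-1)})+h\xi\le t+\Psi(1/n)\big).$$
Chaining these $m$ inequalities proves (7).

Replacing the center $\theta(D)$ by $\theta(D')$ moves each pivot by at most $\tau_m\Delta_n$. Thus $H_{D'}(t)\le H_D(t+W+\tau_m\Delta_n)$ for all $t$. Exchange $D$ and $D'$, and take generalized inverses. ∎

### B.3 Proof of Theorem 4.3

*Privacy.* For every fixed $D$, the output has the law of
$$\Big(\theta(D)+\nu_nZ,\ \max\{H_D^{-1}(U)+\sigma Z_0,0\}\Big),$$
where $U\sim\mathrm{Beta}(k,B-k+1)$, $Z$ and $Z_0$ are independent. Privacy depends only on these output laws.

In this representation, releasing $U$ costs no privacy. Given $U$, Proposition 4.2 shows that $H_D^{-1}(U)+\sigma Z_0$ is a $\mu_2$-GDP Gaussian mechanism. The first coordinate is $\mu_1$-GDP. Composition and post-processing give $\mu$-GDP. The bound (3) follows from $\log(1+x)\le x$.

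*Part (a).* Since $h\xi=o_p(1)$, the jittered pivot is $F$-consistent given $D$. By Lemma A.2(ii), $F(Y_{(k)})\xrightarrow{p}1-\alpha$. The function $F$ is uniformly continuous and vanishes on $(-\infty,0]$, so $F(\tilde Q)\xrightarrow{p}1-\alpha$ as well. Also $\tau_n\nu_n\|Z\|=o_p(1)$, so $\tau_n\|\tilde\theta_n-\theta_0\|\Rightarrow F$. Apply Lemma A.2(iii).

*Part (b).* We have $H_D(t)=\mathbb E_\xi F_{n,m}(t-h\xi)$. For $t$ in a small fixed neighborhood of $q$ and all real $x$,
$$|F(t-x)-F(t)+xF'(t)|\le Cx^2 .$$
For small $x$ this follows from the Lipschitz condition, and for other $x$ from boundedness. Since $\mathbb E\xi=0$ and $\mathbb E\xi^2=2$, we get $|H_D(t)-F(t)|\le\eta_n+2Ch^2$ on that neighborhood.

By the DKW inequality, the empirical CDF of the $Y_i$ is within $O_p(\eta_n+h^2+B^{-1/2})$ of $F$ there. As $F'(q)>0$, the same bound holds for $Y_{(k)}-q$. Step 3 increases the distance to $q$ by at most $\sigma|Z_0|$. ∎

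## C Privacy and utility for `CR-R`

### C.1 Proof of Lemma 5.1

*Step 1: two properties of the weights.* Let $x\sim x'$ and write $\bar s=s+\varrho$. Then
$$\frac{|y(x)-t|}{\bar s(x)}\le1+\frac{2|y(x')-t|}{\bar s(x')},$$
so $w_t(x')\le9w_t(x)$. The same bound holds with $x$ and $x'$ exchanged.

Next, suppose that $\mathbf 1\{y(x)\le t'\}\ne\mathbf 1\{y(x')\le t'\}$ for some $t'\in\{t-\varrho,t+\varrho\}$. Then $|y(x)-t|\le\bar s(x)$, so $w_t(x)=1$.

*Step 2: a reference experiment.* Fix a position $j$, and put $f=m/n$. Generate each $x_i$ from a resample $x_i^0$ that avoids record $j$, by overwriting as in Appendix B.2. In mode WOR, one random position is overwritten with probability $f$. In mode WR, each position is overwritten independently with probability $1/n$.

Let $K_i$ be the number of overwritten positions. Condition on all the $x_i^0$ and on any seeds. The $K_i$ remain independent, and in both modes $\mathbb P(K_i=r)\le f^r/r!$. A superscript $0$ marks quantities computed from the $x_i^0$.

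*Step 3: the change in the score.* Fix $t$ and put $w_i^0=w_t(x_i^0)$. Define
$$\chi_i=\min\{1,9^{K_i}w_i^0\}\,\mathbf 1\{K_i\ge1\}.$$
Apply Step 1 along a path of $K_i$ neighboring resamples from $x_i^0$ to $x_i$. If an indicator at $t\pm\varrho$ changes, some resample on the path has weight one, so $\chi_i=1$. Moreover, $9^{-K_i}w_i^0\le w_t(x_i)\le w_i^0+\chi_i$. Therefore
$$|A-A^0|\le\sum_i\chi_i,\qquad
-\frac{\log9}{V^0}\sum_iw_i^0K_i\le\log\frac V{V^0}\le\frac1{V^0}\sum_i\chi_i .$$
The lower bound is Jensen's inequality, with weights $w_i^0/V^0$ and $100\lambda/V^0$.

The function $\log(1+A/V)$ is $1$-Lipschitz in $\log V$. At $V=V^0$ it is $(1/V^0)$-Lipschitz in $A$. Hence $E(t):=U(t)-U^0(t)$ satisfies
$$2|E(t)|\le a\sum_i\psi_i,\qquad a=\frac{2\lambda}{V^0}\le\frac1{50},\qquad\psi_i=2\chi_i+w_i^0K_i\log9 .$$

We have $\psi_i\le5K_i$ and $\psi_i\le3w_i^09^{K_i}$. Using $e^x\le1+xe^x$ and $9e^{0.1}<10$, we get
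$$\mathbb Ee^{a\psi_i}\le1+3aw_i^0\,\mathbb E\big[10^{K_i}\mathbf 1\{K_i\ge1\}\big]\le1+3aw_i^0(e^{10f}-1)\le1+60afw_i^0 .$$
The last step uses $f\le1/10$. By independence and $\sum_iw_i^0\le V^0$,
$$\mathbb Ee^{2|E(t)|}\le e^{120f\lambda}=e^{\varepsilon/2}\qquad\text{for every }t.$$

*Step 4: the output density.* Let $p$ and $p^0$ be the normalized densities in the last step of Algorithm 2, built from the $x_i$ and the $x_i^0$ respectively. Their ratio is
$$R(t)=\frac{p(t)}{p^0(t)}=\frac{e^{-E(t)}}{\int e^{-E(u)}p^0(u)\,du}.$$
Both $R(t)$ and $1/R(t)$ are at most $\int e^{|E(t)|+|E(u)|}p^0(u)\,du$. For $R(t)$, this uses Jensen's inequality. By Cauchy–Schwarz and Step 3, both have expectation at most $e^{\varepsilon/2}$. Since $\mathbb ER\ge1/\mathbb E(1/R)$,
$$e^{-\varepsilon/2}p^0(t)\le\mathbb Ep(t)\le e^{\varepsilon/2}p^0(t).$$

Now average over the reference resamples and the seeds. The average of $p^0$ does not depend on record $j$. So the output densities on two datasets differing only in that record have ratio at most $e^\varepsilon$. ∎

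### C.2 Consistency of the rank mechanism

Let $Q$ be the $k$th smallest of the $y(x_i)$. The rank error $A$ vanishes on $[Q,Q+\varrho)$, so
$$\int_0^\infty(1+t)^{-2}e^{-U(t)}\,dt\ge\frac{\varrho}{(1+Q+\varrho)^2}. \tag{8}$$

**Lemma C.1.** If the pivots $y(x_i)$ are conditionally i.i.d. and $H$-consistent, and (4) holds, then $H(T)\xrightarrow{p}1-\alpha$.

*Proof.* Lemma A.2(ii) gives $Q=O_p(1)$. By (8), conditionally on the pivots and weights,
$$\mathbb P(U(T)>u)\le e^{-u}(1+Q+\varrho)^2/\varrho .$$
Hence $U(T)=O_p(\log(1/\varrho))=o_p(\lambda)$. Since $V\le B+100\lambda$,
$$\frac{A(T)}B=\frac{V(T)}B\big(e^{U(T)/\lambda}-1\big)=O_p\Big(\frac{\log(1/\varrho)}\lambda+\frac{\log(1/\varrho)}B\Big)=o_p(1).$$
Thus $N(T-\varrho)/B\le1-\alpha+o_p(1)$ and $N(T+\varrho)/B\ge1-\alpha-o_p(1)$. The claim follows from $\|N/B-H\|_\infty=o_p(1)$ and the uniform continuity of $H$. ∎

### C.3 Proof of Theorem 5.3

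*Privacy.* For every fixed center, $y$ and $s$ meet the input condition of Algorithm 2. Apply Lemmas 5.1 and A.1, followed by adaptive composition.

*Part (a).* Each $y(x_i)$ is within $b_n$ of the corresponding non-private pivot. So these pivots are $F$-consistent given $(D,\tilde\theta_n)$. Lemma C.1 gives $F(\tilde Q)\xrightarrow{p}1-\alpha$, and Lemma A.2(iii) gives the coverage.

*Part (b).* Order statistics are $1$-Lipschitz in the supremum norm, so $|Q-Q_{n,m}|\le b_n$. It suffices to bound $\tilde Q-Q$.

Passing to the limit in Definition 5.2 shows that $F$ is strictly increasing near $q$. As in (a), Lemmas A.2(ii) and C.1 apply, so both $Q$ and $\tilde Q$ tend to $q$ in probability.

Put $\bar r=r_n+b_n+\varrho+(\log B)/B$, which is $o_p(1)$. Below, $c$ and $C$ denote positive constants depending only on $c_0,c_1,c_2$ and $q$. Apply Lemma A.3, conditionally on $D$, to the non-private pivots with $L=3\log B$. Then shrink or enlarge each interval by $b_n$. With probability tending to one, every interval $I\subseteq[q-c_0/2,q+c_0/2]$ satisfies
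$$cB(|I|-C\bar r)\le\#\{i:y(x_i)\in I\}\le CB(|I|+\bar r). \tag{9}$$

Let $I_0=[q-c_0/4,q+c_0/4]$. We work on the event that (9) holds, $Q\in I_0$, $\bar r\le1$ and $\max_is(x_i)\le\tau_m\Gamma_m$. Its probability tends to one.

*Upper bound on the local count.* Let $t\in I_0$. For every $z>0$, at most $CB(z+\bar r)$ pivots lie within $z$ of $t$. This follows from (9) when $z\le c_0/4$, and holds trivially otherwise after enlarging $C$. Hence
$$\sum_iw_t(x_i)\le\int_0^1\#\big\{i:|y(x_i)-t|\le(\tau_m\Gamma_m+\varrho)u^{-1/2}\big\}\,du\le CB(\tau_m\Gamma_m+\bar r).$$
The sum is also at most $B$. Therefore
$$V(t)\le C\lambda B\omega',\qquad\omega':=\omega+\bar r/\lambda+1/B .$$

*Lower bound on the rank error.* If $t>Q+\varrho$, then $A(t)$ is at least the number of pivots in $(Q,t-\varrho]$. If $t<Q-\varrho$, it is at least the number in $(t+\varrho,Q)$. By (9),
$$A(t)\ge cB(|t-Q|-C\bar r)\qquad\text{for }t\in I_0 .$$

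*The tail integral.* Condition on the data, the center and the resamples. By (8) and the last two bounds,
$$\mathbb P\big(\tilde Q\in I_0,\ |\tilde Q-Q|>C\bar r+x\omega'\big)
\le\frac C\varrho\int_{x\omega'}^\infty\Big(1+\frac{cz}{\lambda\omega'}\Big)^{-\lambda}dz
\le\frac{C\omega'}\varrho\,e^{-cx/4},$$
provided that $\lambda\ge2$ and $cx\le\lambda$.

Take $x=K\log(2+\omega'/\varrho)$ for a constant $K$. For large $n$ we have $\omega'\le1$, so $x\le K\log(3/\varrho)=o(\lambda)$ and both provisos hold. The last bound tends to zero as $K\to\infty$, uniformly in $\omega'/\varrho$. Since $\mathbb P(\tilde Q\notin I_0)\to0$,
$$\tilde Q-Q=O_p\big(\bar r+g(\omega')\big),\qquad g(u):=u\log(2+u/\varrho).$$

The function $g$ is increasing and satisfies $g(3u)\le Cg(u)$. So $g(\omega')\le C\,(g(\omega)+g(\bar r/\lambda)+g(1/B))$. By (4), we have $g(\bar r/\lambda)\le\bar r\log(3/\varrho)/\lambda=o(\bar r)$ and $g(1/B)\le(\log3)/B$. This proves (b). ∎

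## D Proofs for the applications

### D.1 Proof of Theorem 6.1

Take $n$ large enough that $m\le n/10$ and $a_n:=(\tau_m/\tau_n)^{1/4}<1$. Set
$$\mu_2=a_n^2\mu,\qquad\mu_1=\mu\sqrt{1-a_n^4},\qquad v=\tau_n\Delta_n/\mu_1 .$$
The procedure has two cases.

1. If $n\mu_2/m\le1/a_n$, run `CR-J` with this $v$ and $h=\delta_m$.
2. Otherwise, release the same Gaussian center. Run Algorithm 2 with $s\equiv\infty$, $\varepsilon=\mu_2/3$, $\varrho=1/B+1/\lambda$, and pivots
$$\big\|\tau_m(\theta(x_i)-\tilde\theta_n)+vZ_i\big\|\big/(1+v),$$
where the $Z_i\sim N(0,I_d)$ are fresh seeds. Return $\tilde Q=(1+v)T$.

The choice does not depend on the data. Each case is $\mu$-GDP, by Theorem 4.3 or by Lemmas 5.1 and A.1.

For utility, it suffices to show that every subsequence has a further subsequence along which the claims hold. We may therefore assume that the case is fixed, that $v/(1+v)\to c\in[0,1]$, and that the conditional resampling laws converge almost surely.

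Let $H_c$ be the CDF of $\|(1-c)\Xi+cZ\|$, with $Z\sim N(0,I_d)$ independent of $\Xi$. It is continuous, and for $c>0$ it is strictly increasing on $[0,\infty)$. By the continuous mapping theorem,
$$\tau_n\|\tilde\theta_n-\theta_0\|/(1+v)\Rightarrow H_c .$$
By the same theorem and Pólya's theorem, the pivot
$$\big\|\tau_m(\theta(D[S])-\hat\theta_n)+vZ_1\big\|\big/(1+v) \tag{10}$$
is $H_c$-consistent given $(D,\tilde\theta_n)$.

In case 1 we have $n\mu/m\le a_n^{-3}$. Using $m\Delta_m=O(n\Delta_n)$ and (3),
$$h/v=O(a_n^4n\mu/m)=O(a_n),\qquad\sigma/v=O(a_n^4\mu_1/\mu_2)=O(a_n^2).$$
Lemma A.2(i) and (ii) then give $H_c(\tilde Q/(1+v))\xrightarrow{p}1-\alpha$.

In case 2 we have $\lambda\ge1/(720a_n)\to\infty$, so (4) holds. Centering at $\tilde\theta_n$ changes (10) by at most $\tau_m\|\tilde\theta_n-\hat\theta_n\|/v=O_p(a_n^4)$. Lemmas A.2(i) and C.1 give the same conclusion as in case 1.

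Lemma A.2(iii) now gives the coverage. Under the uniqueness assumption, $H_c$ has a unique $(1-\alpha)$-quantile $q_c>0$, and $\tilde Q/(1+v)\xrightarrow{p}q_c$. Since $\mu_1/\mu\to1$, the oracle error multiplied by $\tau_n/(1+v)$ also converges to $H_c$. Hence $\tau_nR_n^\circ/(1+v)\to q_c$. ∎

### D.2 Proof of Corollary 6.2

Sample quantiles are asymptotically normal, so Assumption 3.1 holds by [PR94], with $q>0$.

*Sensitivity.* For a sample of size $N$, put $a=\lceil\zeta N\rceil$. The formula of [NRS07] for the smooth sensitivity (see also [PSLM26, Appendix G]) gives
$$\mathrm{SS}(x)\le x_{(a+l+1)}-x_{(a-l-1)}+e^{-\beta l}\qquad\text{for every integer }l\ge0,$$
where order statistics with out-of-range indices are set to $0$ or $1$.

Take $l=\lceil\beta^{-1}\log n\rceil$ and $N\in\{m,n\}$. By the DKW inequality, these two order statistics lie near $\theta_0$, where the density is bounded below. The open interval between them contains $2l+1$ points. Lemma A.3, with $L$ a large multiple of $\log n$, shows that its length is $O(\log n/N)$. The failure probability is smaller than any prescribed power of $1/n$.

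Each WOR resample is marginally an i.i.d. sample. A union bound therefore gives $\Gamma_m=O(\log n/m)$. Likewise, $|\tilde\theta_n-\hat\theta_n|=O_p(\log n/n)$.

*Resolution.* Let $J$ be the rank in $D$ of the resample quantile. It is independent of $D$. With $a=\lceil\zeta m\rceil$,
$$\mathbb P(J=j)=\binom{j-1}{a-1}\binom{n-j}{m-a}\Big/\binom nm .$$
This is a product of log-concave sequences, so it is unimodal.

The event $J\le j$ says that at least $a$ sampled ranks are at most $j$. The central limit theorem for hypergeometric variables gives $\sqrt m(J/n-\zeta)\Rightarrow N(0,\zeta(1-\zeta))$. By Lemma A.4, $\mathbb P(J=j)\asymp\sqrt m/n$ whenever $\sqrt m\,|j/n-\zeta|$ lies in a fixed compact subset of $(0,\infty)$.

Let $I\subseteq[q/2,3q/2]$ be an interval. The pivot lies in $I$ exactly when $X_{(J)}\in\hat\theta_n\pm I/\sqrt m$. We have $\hat\theta_n-\theta_0=O_p(n^{-1/2})=o_p(m^{-1/2})$. Together with the DKW inequality, this shows that, with probability tending to one, all ranks in these two intervals satisfy the compactness condition above.

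By Lemma A.3, uniformly in $I$, the number of such ranks lies between $cn|I|/\sqrt m-C\log n$ and $Cn|I|/\sqrt m+C\log n$. So the resolution is $O(\sqrt m\log n/n)$. Theorem 5.3 gives the remaining claims. ∎

## E Proof of Theorem 7.1

*The datasets.* Let $D_0$ consist of the points $(j-\frac{n+1}2)/n$ for $j\in[n]$. Put $g=\lfloor1/\mu\rfloor\ge1/(2\mu)$, and let $D_1$ be $D_0$ translated by $g/n$. For large $n$, both datasets lie in $[-1,1]$.

They share $n-g$ points. The estimator is symmetric and the resampling is exchangeable, so we may reorder $D_1$ to differ from $D_0$ in only $g$ positions.

Let $L_n$ be $\sqrt m$ times the mean of a resample of $D_0$. It lives on a lattice of span $r_n=1/(n\sqrt m)$. It converges to $N(0,1/12)$, by the Lindeberg theorem in mode WR and by [Haj60] in mode WOR. Let $\phi$ be the limiting density.

The mass function of $L_n$ is unimodal. In mode WR it is a convolution of log-concave sequences. In mode WOR it is proportional to the coefficient sequence of a Gaussian binomial coefficient, which is unimodal by Sylvester's theorem. See [Sta89] for both facts. So Lemma A.4 applies.

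*Part (a).* Put $z=g\sqrt m/n$, which tends to zero. The pivot has the law of $|L_n|$ under $D_0$, and that of $\big||L_n+z|-z\big|$ under $D_1$. For $t\ge z$, the two CDFs are
$$F^0(t)=\mathbb P(-t\le L_n\le t),\qquad F^1(t)=\mathbb P(-t-2z\le L_n\le t).$$
Both converge uniformly to the same half-normal CDF. Their $(1-\alpha)$-quantiles $q^0,q^1$ tend to its quantile $q>0$.

By Lemma A.4, every lattice point near $\pm q$ has mass of order $r_n$. An interval $I$ contains between $|I|/r_n-1$ and $|I|/r_n+1$ lattice points. This proves (a).

*Part (b).* Since $z/r_n=gm\to\infty$, Lemma A.4 gives
$$F^1(q^0-z/2)-F^0(q^0)=\mathbb P\big(-q^0-\tfrac32z\le L_n<-q^0\big)-\mathbb P\big(q^0-\tfrac12z<L_n\le q^0\big)=(\phi(q)+o(1))\,z .$$
This is positive for large $n$, and $F^0(q^0)\ge1-\alpha$. Hence $q^1\le q^0-z/2$.

Suppose that $\mathbb P(|M(D_l)-q^l|\ge z/4)<\Phi(-1/2)$ for both $l$. Thresholding $M$ at $(q^0+q^1)/2$ then tests $D_0$ against $D_1$ with both error probabilities below $\Phi(-1/2)$.

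But $g\mu\le1$, so group privacy bounds the trade-off function of this pair below by $G_1$. Since $G_1(\Phi(-1/2))=\Phi(-1/2)$, no such test exists. Finally, $z/4\ge\sqrt m/(8n\mu)$. ∎
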